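# A Sharp Mixing Threshold for Gibbs Sampling on the Survey Propagation Markov Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maneva, Mossel and Wainwright showed that survey propagation is belief propagation on a Markov random field over partial assignments. They proposed this field, with smoothing parameter $\rho$, as a better space for local algorithms such as Gibbs sampling. We determine when the Gibbs sampler mixes rapidly from every initial state on random $k$-SAT, for fixed $\rho\in(0,1)$, large $k$, and clause densities up to $(1-\varepsilon)2^k\ln 2$. The mixing time changes from polynomial to exponential at density $2^{k-(1+o_k(1))\beta k/\ln k}$, where $\beta=\ln\frac1{1-\rho}$. This is below the clustering threshold by a factor larger than any power of $k$, at densities where no non-trivial core exists. The cause is the penalty on unconstrained variables. Without that penalty, and for any fixed positive weight on stars, we prove polynomial mixing for large $k$ up to density $(1-\varepsilon)2^k(\ln 2)/k$.

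## 1 Introduction

Survey propagation [12] solves random satisfiability problems at densities where the solutions are believed to lie in many separate clusters. To explain this, Maneva, Mossel and Wainwright [11] enlarged the state space to *partial assignments* $x\in\{0,1,*\}^n$. A star has weight $\omega_*$. A variable that is forced by some clause has weight $1$, and every other assigned variable has weight $\omega_o$. They proved that, for $\omega_*=\rho$ and $\omega_o=1-\rho$, belief propagation on this Markov random field (MRF) is the algorithm $\mathrm{SP}(\rho)$.

Their interpretation was that the enlarged space smooths the solution space and so helps local algorithms. They tested this with a Gibbs sampler. They also identified an obstruction, namely non-trivial *cores*, which disconnect the state space. This leaves two questions. When does the sampler mix rapidly? Are cores the only thing that can stop it?

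### 1.1 Our contributions

Let $T_{\rm mix}$ be the mixing time of the Gibbs sampler from the worst initial state, on a random $k$-SAT formula with $n$ variables and density $\alpha$. It is infinite if the chain is reducible. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

**Theorem 1.** *Fix $\omega_*>0$, $\omega_o\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\beta=\ln(1/\omega_o)$. For all sufficiently large $k$:*

*(a) if $\alpha\le 2^{k-(1+\varepsilon)\beta k/\ln k}$, then w.h.p. $T_{\rm mix}\le n^{O(k)}$;*

*(b) if $2^{k-(1-\varepsilon)\beta k/\ln k}\le\alpha\le(1-\varepsilon)2^k\ln2$, then w.h.p. $T_{\rm mix}\ge e^{\Omega(n)}$.*

This covers the MRF of $\mathrm{SP}(\rho)$ for every fixed $\rho\in(0,1)$. The behavior is very different when unconstrained variables are not penalized.

**Theorem 2.** *Fix $\omega_*>0$, $\omega_o\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $k$:*

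*(a) if $\alpha\le(1-\varepsilon)2^k(\ln2)/k$, then w.h.p. $T_{\rm mix}\le n^{O(k)}$;*

*(b) if $10\cdot2^k(\ln k)/k\le\alpha\le(1-\varepsilon)2^k\ln2$, then w.h.p. $T_{\rm mix}\ge e^{\Omega(n)}$.*

The possible moves of the sampler do not depend on the weights. Theorem 2(a) therefore shows that the state space is connected, and has no non-trivial core, far beyond the threshold of Theorem 1. The traps found there are created by the survey propagation weights.

The threshold has a simple explanation. Call a clause *critical* if it has one true literal and $k-1$ false ones. A variable that is false in $d$ critical clauses becomes a star with probability about $\omega_o^d$. Each clause has $k$ variables that could break it, so a system of critical clauses is stable when $k\omega_o^d\ll1$. This takes about $n\ln k/(\beta k)$ critical clauses. Making one clause critical costs about $\log_2(2^k/\alpha)$ bits, and an assignment has $n$ bits to spend.

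### 1.2 Organization

- Section 2 defines the model and the sampler.
- Section 3 states the properties of random formulas that we use. They are proved in Appendix A.
- Section 4 proves part (a) of both theorems.
- Section 5 proves part (b) of both theorems.
- Section 6 discusses what remains open.

### 1.3 Previous work on partial assignments and sampling

For $\rho$ close to $1$, it is shown in [11] that the MRF either concentrates near the all-star assignment or has exponentially small conductance. That result does not say which case occurs, and it gives no upper bound on the mixing time. Achlioptas and Ricci-Tersenghi [2] proved that non-trivial cores exist near the satisfiability threshold for $k\ge9$. Braunstein, Dall'Asta, Semerjian and Zdeborová [5] used the cavity method to study solutions reweighted by their number of forced variables.

Most rigorous work on sampling concerns the uniform distribution over solutions. Counting is possible up to density $2^k/\mathrm{poly}(k)$ [6]. Wang, Yin, Yu and Zhang [14] located the clustering (reconstruction) threshold, which is asymptotic to $2^k(\ln k)/k$, and showed that almost all solutions are connected below it. Recent preprints [15, 16] treat sampling up to that threshold. Our results concern a different distribution, and they must account for every initial state, however atypical.

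Several of our tools have precedents:

- High-degree variables are separated as in [7].
- Section 4.2 is a form of information percolation [8].
- Section 4.3 combines the martingale method of Lu and Yau [10] with van den Berg's exchange of two samples [4] and the merging argument of Aizenman and Lebowitz [3].
- Section 5.2 uses the resampling proof of the spread lemma, due to Mossel, Niles-Weed, Sun and Zadik [13].

## 2 Background and problem set-up

### 2.1 Formulas and partial assignments

The formula has $m=\lfloor\alpha n\rfloor$ independent clauses. Each has $k$ *slots*, filled with uniform literals on distinct variables. In calculations we fill all slots independently. The event that no clause repeats a variable then has probability bounded away from zero, so statements that hold w.h.p. transfer to our model.

We write $\lambda=k\alpha/2^k$, and $H$ denotes binary entropy in nats. The weights and $\varepsilon$ are fixed first, then $k$ is taken large, and then $n\to\infty$. Constants in $O(\cdot)$ do not depend on $k$. Constants in $\Omega(n)$ may depend on $k$ and $\alpha$.

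For $x\in\{0,1,*\}^n$, let $j_a(x)$ be the number of slots of clause $a$ that are not false. Following [11], $x$ is *valid* if every clause has a true literal or at least two stars. The variable in the true slot of a critical clause is *constrained*. Other assigned variables are *unconstrained*. Let $n_c,n_o,n_*$ count constrained variables, unconstrained variables and stars. The MRF is the distribution $\mu$ on valid assignments proportional to
$$W(x)=\omega_o^{\,n_o(x)}\,\omega_*^{\,n_*(x)}.$$

A clause with $j_a\ge2$ is always valid and never critical. Starring an unconstrained variable preserves validity, whereas a constrained variable cannot be changed.

### 2.2 The Gibbs sampler

The sampler picks a uniform variable and resamples it from $\mu$ given the others. Let $\mathcal E(F)=\sum_i\mathbb E_\mu\mathrm{Var}_i(F)$, where $\mathrm{Var}_i$ is the variance given all variables except $i$. Since $\min_x\mu(x)\ge e^{-O(n)}$, standard spectral estimates [9] reduce the upper bounds to
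$$\mathrm{Var}_\mu(F)\le n^{O(k)}\mathcal E(F)\quad\text{for all }F.\tag{1}$$

For the lower bounds, let $\partial A$ be the set of states in $A$ with a neighbor outside $A$. By the same estimates, it suffices to find $A$ with
$$W(\partial A)\le e^{-\Omega(n)}\min\{W(A),W(A^c)\},\tag{2}$$
where the minimum is positive.

Put
$$s=\frac{\omega_*}{\omega_*+2\omega_o},\qquad q=\frac{1-s}2,\qquad w=\min(1,\omega_o).$$
Call a clause *tight* if $j_a\le2$.

**Lemma 3.** *Suppose that variable $i$ lies in $g$ tight clauses. If $g=0$, its update gives $0,1,*$ with probabilities $q,q,s$. In general, if $i$ is not constrained, its update gives $*$ with probability at least $sw^g$.*

*Proof.* A clause that is not tight has two non-false slots besides that of $i$, so it plays no role. If $i$ is not constrained, no update of $i$ makes it constrained. Compared with a star, a Boolean value at $i$ constrains at most $g$ additional variables. The two weights are therefore in ratio at most $\omega_ow^{-g}:\omega_*$. ∎

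We now fix constants that depend only on the weights. Let $\zeta\le sw/8$ be the reciprocal of an integer, and set
$$q_1=q+2\zeta,\qquad q_2=1-sw+2\zeta,\qquad\theta=\max(2q_1,q_2)<1.$$
Note that $q_1\le q_2$. Choose $\eta\in(0,1/4)$ such that
$$e^{H(\eta)}q_1^{-10\eta}\le\theta^{-1/8}.\tag{3}$$

## 3 Expansion properties of random formulas

Let $D=2^{k+k^{2/3}}$ and $\ell=\lceil\ln n\rceil$. A *hub* is a variable of degree greater than $D$. Let $S$ be the smallest set of variables that contains every variable of

- each clause containing a hub, and
- each clause with at least $\sqrt k$ variables in $S$.

A clause is *outer* if it is not contained in $S$. An outer clause has fewer than $\sqrt k$ variables in $S$, and all of its variables have degree at most $D$.

Two clauses are adjacent if they share a variable. Let $P$ be a connected set of $N\in[\ell,k\ell]$ clauses, and let $T\subseteq P$. Call $(P,T)$ *admissible* if $P$ has a spanning tree in which some set of at most $2N/D$ vertices meets at least $N-|T|-3N/\sqrt k$ edges.

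**Lemma 4.** *If $\alpha\le2^k$, the following hold w.h.p.*

*(a) Any $t\le k^{-3/2}n$ clauses contain at least $(1-\eta)kt$ variables. If $t\le4^{-k}n$, they contain at least $(k-2)t$ variables.*

*(b) All degrees are less than $\ell$, and $|S|\le n/k$. There are at most $n^{O(k)}$ connected sets of at most $\ell$ clauses.*

*(c) The sum of $(2/D)^{|T|}$ over all admissible pairs $(P,T)$ is at most $n^{-3}$.*

We refer to the hypotheses of Theorem 1(a) as *case A*, and to those of Theorem 2(a) as *case B*. Put $d=\ln k/((1+\varepsilon/2)\beta)$ in case A, and $d=\ln k$ in case B.

**Lemma 5.** *There is $\sigma=\sigma(\varepsilon)>0$ such that the following hold w.h.p.*

*(a) In case B, every valid $x$ has $n_*\ge\sigma n$ or $n_o\ge\sigma n$.*

*(b) Let $\Lambda$ be any set of literals on distinct variables, with $|\Lambda|\le(1-s\sigma/5)n$ in case B. In both cases, at most $d|\Lambda|/k$ clauses have $k-2\sqrt k$ or more of their literals in $\Lambda$.*

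## 4 Rapid mixing

Fix a formula satisfying Lemmas 4 and 5. We first hold $x_S$ at an arbitrary feasible value and study the resulting *pinned chain* in continuous time. Each variable outside $S$ has a Poisson clock of rate one. Each ring carries a uniform *label* in $[0,1]$, which selects the new value by the inverse distribution function in the order $*,0,1$. Section 4.3 removes the pinning.

### 4.1 Tight clauses become rare

Put $\tau=k^2$ and $R=\lceil\ln^2n\rceil$. For $1\le r\le R$, *round* $r$ is the interval $I_r=[t_0+(r-1)\tau,\ t_0+r\tau]$.

**Lemma 6.** *There is a $t_0$, independent of $n$, with the following property. From any initial state, with probability $1-e^{-\Omega(n)}$, at most $n/k^2$ outer clauses are ever tight during any one round.*

*Proof.* We use a standard consequence of martingale concentration. Suppose that a function of the state has range linear in $n$ and jumps bounded independently of $n$. Suppose that its drift is at most $-\Omega(n)$ whenever it exceeds $bn$. Then, for any $b'>b$, it stays below $b'n$ from some constant time until time $n$, with probability $1-e^{-\Omega(n)}$.

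In case B, suppose that $n_*\le s\sigma n/4$. By Lemmas 3 and 5(a), the drift of $n_*$ is at least
$$s(\sigma n-|S|)-n_*\ge s\sigma n/2.$$
So after a constant time we may assume that $n_*\ge s\sigma n/5$. In both cases, Lemma 5(b) then applies to every set of false literals.

Let $J=\lceil10\log_2k\rceil$, and let $T_j$ be the set of outer clauses with $j_a\le j$. Fix $2\le j\le J$. By Lemma 5(b), at least $k|T_j|/d$ variables outside $S$ occupy false slots of $T_j$. In particular, $|T_J|\le n$.

At most $|T_j|$ of these variables are constrained. At most $k|T_j|/((1+\varepsilon/4)d)$ of them lie in more than $(1+\varepsilon/4)d$ tight clauses. By Lemma 3, each of the others becomes a star at rate at least $sk^{-1+\varepsilon/6}$. Let $\kappa_a$ be the total rate at which false slots of $a$ become stars. Then
$$\sum_{a\in T_j}\kappa_a\ \ge\ \Big(\frac{\varepsilon k}{5d}-1\Big)sk^{-1+\varepsilon/6}|T_j|\ \ge\ k^{\varepsilon/7}|T_j|.$$

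Consider the potential
$$\Phi=\sum_{a\text{ outer}}(2^{-j_a}-2^{-J})_+=\sum_{j=1}^{J-1}2^{-j-1}|T_j|.$$
Since $j_a$ decreases at rate at most $j_a$, the upward part of the drift of $\Phi$ is at most $J(\Phi+2^{-J}n)$. The downward part is at least
$$\sum_{a:\,j_a<J}2^{-j_a-1}\kappa_a\ \ge\ \sum_{j=2}^{J-1}2^{-j-2}\sum_{a\in T_j}\kappa_a\ \ge\ k^{\varepsilon/7}\Phi/6.$$

The drift is thus at most $-\Phi+k^{-9}n$. After a constant time $\Phi\le3k^{-9}n$, and hence $|T_3|\le48k^{-9}n$. The mean rate at which outer clauses become tight is at most $3|T_3|$, and one update affects at most $D$ clauses. Concentration of this counting process over an interval of length $k^2$ completes the proof. ∎

### 4.2 Space-time clusters

An outer clause is a *seed* of $x$ if $j_a(x)\le\eta k$.

**Lemma 7.** *For every feasible $x_S$:*

*(a) the pinned chain has spectral gap at least $1/n$;*

*(b) for any set $T$ of at most $k\ell$ outer clauses,*
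$$\mu(\text{all clauses of }T\text{ are seeds}\mid x_S)\le D^{-|T|}.$$

*Proof.* Run two copies of the chain with the same clocks and labels until time $t^*=t_0+R\tau$. For (a), the initial states are arbitrary. For (b), they are equal and stationary, and we may assume $T\ne\emptyset$. We work on the event that Lemma 6 holds for both copies.

A *cell* is a pair $(a,r)$ such that the outer clause $a$ is tight in some copy at some time in $I_r$. An *idle pair* is a pair $(i,r)$ such that $i\notin S$ has no ring in $I_r$. Cells and idle pairs are called *nodes*.

*Step 1: a witness.* For (b), suppose that all clauses of $T$ are seeds at time $t^*$. Declare each $(a,R)$ with $a\in T$ to be a cell, and call these cells the *roots*.

For (a), suppose that the copies differ at time $t^*$. The law of an update at $i$ is determined by the values on two families of clauses: the tight clauses containing $i$, and the tight clauses adjacent to those. If an update gives different results in the two copies, one of these clauses is outer and contains a variable on which the copies already differ.

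Pass to the last ring of that variable, record the rounds in between as idle pairs, and repeat. This gives a chain of nodes from round $R$ to round $1$. Consecutive nodes share a variable, and the round drops by at most one at each step. The first node is the single root.

In both cases, close the resulting set under the following rule. With a cell $(a,r)$, include every cell $(b,r')$ such that $r'\in\{r-1,r\}$ and $b$ is equal or adjacent to $a$.

Let $N_r$ be the number of nodes obtained in round $r$. There is an $r_0\le R/2$ such that $N_{r_0}\le\eta\sum_{r\ge r_0}N_r$. Otherwise these sums would grow geometrically for $\lfloor R/2\rfloor$ steps and exceed $R(m+n)$.

Let $\Gamma$ be the set of nodes obtained in rounds $r\ge r_0$, and let $N=|\Gamma|$. Every node of $\Gamma$ is connected within $\Gamma$ to a root. We have $N\ge R/2$ in (a), and $N\ge|T|$ in (b).

*Step 2: what the witness requires of the labels.* An *episode* is a maximal run of cells of $\Gamma$ with the same clause in consecutive rounds. Each idle pair is an episode by itself. Let $E$ be the number of episodes. We *use* the first, third, fifth, … nodes of each episode, in order of time. At least $N/2$ nodes are used.

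Consider a used cell $(a,r)$ with $r>r_0$. Let $t$ be the first time in $I_r$ at which $a$ is tight in some copy, and fix such a copy. If there is no such time, then the cell is a root and we take $t=t^*$. In either event, $j_a\le\eta k$ at time $t$. Divide $I_r$ into intervals of length $\zeta$, and let $[t',t'+\zeta]$ contain $t$.

Call a slot of this cell, with variable $i$, *private* if

- the slot is false at time $t$,
- $i\notin S$, and
- $i$ lies in no other clause that has a cell of $\Gamma$ in round $r-1$, $r$ or $r+1$.

By the closure rule, no clause other than $a$ containing such an $i$ is tight during $I_{r-1}\cup I_r$. If $i$ were constrained at its last ring in this period up to time $t$, it would be true in $a$ at time $t$. By Lemma 3, that ring, if it exists, therefore has label at least $sw$.

Consequently, one of three things happens:

- $i$ rings in $[t',t'+\zeta]$;
- $i$ has no ring between the start of $I_{r-1}$ and $t'$;
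- its last ring in that interval has label at least $sw$.

This event has probability at most $\zeta+e^{-\tau}+1-sw\le q_2$.

Suppose also that the cell begins its episode. Then $a$ is not tight from the start of $I_{r-1}$ until $t$. The label must therefore lie in the interval of length $q$ that selects the false value, and the bound improves to $q_1$. An idle pair has probability $e^{-\tau}\le q_1^k$.

Each of these slot events depends only on the rings of its variable in $I_{r-1}\cup I_r$. They are independent, because slots are private and used cells of one clause are at least two rounds apart. We discard the at most $N$ slot events that overlap an idle pair of $\Gamma$.

We next count the slots of used cells that give no event:

- at most $\eta kN$ lie in round $r_0$;
- at most $\eta kN$ are non-false;
- at most $(\sqrt k+1)N$ lie in $S$ or were discarded;
- at most $6\eta kN$ are shared with another clause.

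For the last bound, apply Lemma 4(a) to the clauses of each three consecutive rounds, as Lemma 6 permits. Among $t$ such clauses, at most $2\eta kt$ slots hold a repeated variable.

In total, at most $10\eta kN$ slots are lost. Fix $\Gamma$, the times $t'$ and the sets of non-false slots. The required events then have probability at most
$$2^{-kE}\,\theta^{kN/2}\,q_1^{-10\eta kN}.\tag{4}$$

*Step 3: counting witnesses.* Suppose that $u$ roots are given. The set $\Gamma$ has a spanning forest with these roots that contains every edge between consecutive cells of an episode. The forest has $E-u$ other edges.

There are at most $4^N$ plane forests on $N$ vertices. Each edge goes up an episode, goes down an episode, or leads to one of at most $4kD$ other nodes. So there are at most $12^N(4kD)^{E-u}$ choices of $\Gamma$. The times and the non-false slots can be chosen in at most $(\tau/\zeta)^Ne^{H(\eta)kN}$ ways.

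Combine these counts with (3) and (4), and recall that $D=2^{k+o(k)}$. A witness with the given roots and $N\ge N_0$ exists with probability at most
$$2^{-ku}\sum_{N\ge N_0}\theta^{kN/4}\ \le\ 2\cdot2^{-ku}\theta^{kN_0/4}.$$

For (a), take $u=1$ and $N_0=R/2$, and sum over at most $m+n$ roots. The copies agree at time $t^*$ with probability $1-o(1)$. Since $t^*=o(n)$, the gap is at least $1/n$.

For (b), take $u=N_0=|T|$. The bound is at most $\frac12D^{-|T|}$. The error $e^{-\Omega(n)}$ from Lemma 6 is smaller still, since $|T|\le k\ell$. ∎

### 4.3 Removing the pinning

Let $x,x'$ be valid. Call a set $Y$ of variables *closed* if every clause that meets $Y$ without being contained in it has two non-false slots outside $Y$, both in $x$ and in $x'$.

The set of all variables is closed, and intersections of closed sets are closed. So there is a least closed set $Y_i(x,x')$ containing a given variable $i$. Let $(\tilde x,\tilde x')$ be obtained by exchanging $x$ and $x'$ on this set.

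**Lemma 8.** *The exchange is an involution on valid pairs, and it preserves $W(x)W(x')$.*

*Proof.* Put $Y=Y_i(x,x')$. A clause that crosses the boundary of $Y$ is valid and non-critical whatever the values on $Y$. Validity and weight therefore factor over $Y$ and its complement.

A subset of $Y$ is closed after the exchange exactly when it was closed before. Indeed, crossing clauses keep their two non-false slots outside $Y$, and on clauses inside $Y$ the two assignments only trade places. Hence $Y_i(\tilde x,\tilde x')=Y$. ∎

Call $Y$ *small* if it is covered by a connected set of fewer than $\ell$ clauses.

**Lemma 9.** *Let $i\in S$. Let $X,X'$ be independent samples from $\mu$, conditioned on arbitrary feasible values of $X_S$ and $X'_S$. Then $Y_i(X,X')$ is small with probability at least $1-n^{-3}$.*

*Proof.* We build connected sets of clauses, called *pieces*. Initially, the clauses containing any one hub form a piece, and each seed of $X$ or $X'$ is a piece by itself. Merge any two pieces that share a variable. When no such merge is possible, take a clause outside all pieces that has at least $\sqrt k$ variables in pieces. *Absorb* it, merging all pieces that it meets. Continue for as long as possible.

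The final pieces cover $S$ and include every clause that is not outer. A clause that meets a final piece without belonging to it is not a seed, and has fewer than $\sqrt k$ variables in that piece. The variables of each final piece therefore form a closed set. It suffices to show that no piece reaches $\ell$ clauses.

Initial pieces have fewer than $\ell$ clauses. So the first piece $P$ to reach this size has $N\in[\ell,k\ell]$ clauses. Let $T$ be its set of seeds.

Each absorbed clause repeats at least $\sqrt k$ variables. Each hub whose initial piece was merged into $P$ accounts for at least $D-1$ repetitions, and in fact for more than $\lfloor D\rfloor-1$. Rounding $D$ to an integer, which affects no other estimate, we may take this number to be at least $D$. By Lemma 4(a), $P$ has at most $2N/\sqrt k$ absorbed clauses and at most $2N/D$ such hubs.

Choose one clause of each of these hubs as a center. Join each remaining clause of these hubs to one adjacent center, and extend this forest to a spanning tree of $P$. This shows that $(P,T)$ is admissible.

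By independence and Lemma 7(b), the probability that every clause of $T$ is a seed of $X$ or of $X'$ is at most $(2/D)^{|T|}$. Now apply Lemma 4(c). ∎

*Proof of Theorems 1(a) and 2(a).* Let $F$ have mean zero, and put $G=\mathbb E_\mu[F\mid x_S]$. By Lemma 7(a),
$$\mathbb E(F-G)^2\le n\,\mathcal E(F).\tag{5}$$

Reveal the variables of $S$ in a fixed order. Let $\Delta_i$ be the martingale increment of $G$ at $i$, so that $\mathbb EG^2=\sum_{i\in S}\mathbb E\Delta_i^2$.

Fix $i$. Sample the variables of $S$ preceding $i$, and extend them independently to $X$ and $X'$, each with law $\mu$. By Lemma 8, the exchange on $Y=Y_i(X,X')$ preserves the law of this pair. It also reverses the sign of $\Delta_i(X)-\Delta_i(X')$. Hence
$$\mathbb E\Delta_i^2=\mathbb E\big[G(X)(\Delta_i(X)-\Delta_i(X'))\big]=\tfrac12\mathbb E\big[(G(X)-G(\tilde X))(\Delta_i(X)-\Delta_i(X'))\big].$$
Since $\mathbb E(\Delta_i(X)-\Delta_i(X'))^2=2\mathbb E\Delta_i^2$, the Cauchy–Schwarz inequality gives
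$$\mathbb E\Delta_i^2\le\tfrac12\,\mathbb E(G(X)-G(\tilde X))^2.\tag{6}$$

The event that $Y$ is not small is invariant under the exchange, and $G(X)$ depends only on $X_S$. By Lemma 9, this event contributes at most $4n^{-3}\mathbb EG^2$ to the expectation on the right of (6).

Now suppose that $Y$ is small, so that $|Y|\le k\ell$. There are at most $3^{k\ell}$ valid assignments agreeing with $X$ outside $Y$. Since $Y$ is closed, their weights are within a factor $e^{O(k\ell)}$ of each other.

These assignments are connected by single updates inside $Y$. To see this, star unconstrained variables of $Y$ for as long as possible. If $t>0$ assigned variables remained, they would be constrained by $t$ distinct clauses. These clauses lie inside $Y$ and contain no star, so they contain only $t$ variables. This contradicts Lemma 4(a).

Apply the Cauchy–Schwarz inequality along a path from $X$ to $\tilde X$, and sum over $X$ and $Y$. By Lemma 4(b) there are only $n^{O(k)}$ small sets, so each transition is counted $n^{O(k)}$ times. We obtain
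$$\mathbb E\big[(F(X)-F(\tilde X))^2;\ Y\text{ small}\big]\le n^{O(k)}\mathcal E(F).$$
By (5), the same bound holds with $G$ in place of $F$ on the left.

Summing (6) over $i$ gives $\mathbb EG^2\le2n^{-2}\mathbb EG^2+n^{O(k)}\mathcal E(F)$. Together with (5), this proves (1). ∎

## 5 Slow mixing

We first show that assignments with many stars always carry substantial weight.

**Lemma 10.** *If $\alpha\le2^k$, the valid assignments with $n_*\ge sn/2$ have total weight at least $(\omega_*+2\omega_o)^ne^{-o_k(1)n}$.*

*Proof.* Give the variables independent values $0,1,*$ with probabilities $q,q,s$. Since $q<1/2$, with probability at least $1/2$ there are at least $sn/2$ stars and at most $n/k^2$ clauses with $j_a\le1$.

Star every variable of those clauses. The result is valid and has no constrained variable. This operation changes at most $n/k$ coordinates. It therefore changes the product weight by a factor at most $e^{o_k(1)n}$, and each output has at most $e^{o_k(1)n}$ preimages. ∎

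### 5.1 A barrier in the number of stars

We use the following consequence of the solution-count bound of Achlioptas and Coja-Oghlan [1]. For large $k$ and $\alpha\le(1-\varepsilon)2^k\ln2$, w.h.p. the number of satisfying assignments is at least
$$2^n(1-2^{-k})^m\,e^{-n/k^2}.\tag{7}$$

**Proposition 11.** *Let $\alpha\le(1-\varepsilon)2^k\ln2$. Suppose that $\lambda\ge10\ln k$, or that $\omega_o<1$ and $\lambda\ge k^{-3/4}$. Then w.h.p. $T_{\rm mix}\ge e^{\Omega(n)}$.*

*Proof.* Let $W_0,W_1,W_2$ be the total weights of the valid assignments with exactly $0$, $L_1=\lceil n/(2k)\rceil$ and $L_2=\lceil k^{-7/8}n\rceil$ stars.

With $L_2$ stars, a clause is critical with probability at most $k2^{-k}e^{-k^{1/8}}$. Bound $n_c$ by the number of critical clauses and take expectations. This shows that w.h.p.
$$W_2\le(2\omega_o)^n\exp(k^{-4/5}n).$$

This is exponentially smaller than the weight in Lemma 10. It therefore suffices to prove that $\min(W_1,W_2)\le e^{-\Omega(n)}W_0$. Then (2) holds for $A=\{n_*\le L\}$, where $L$ is the level of smaller weight.

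Suppose first that $\omega_o<1$ and $k^{-3/4}\le\lambda\le10\ln k$. Put $\lambda'=\min(\lambda,1)$. Given that $x$ is satisfying, each variable is constrained with probability at least $0.6\lambda'$, and these events are negatively associated. So $n_c\le\lambda'n/4$ has probability at most $e^{-\lambda'n/20}$. By (7) and Markov's inequality, w.h.p.
$$W_0\ge(2\omega_o)^n\exp(\beta\lambda'n/4-2\lambda n/k)\ge e^{\Omega(n)}W_2.$$

Now suppose that $\lambda\ge10\ln k$. Given that $x$ is satisfying, $n_o\ge n/k$ has probability at most $(3ke^{-\lambda})^{n/k}$. By (7), w.h.p.
$$W_0\ge2^n\exp\big(-(1.01\lambda+O(1))n/k\big).$$

With $L_1$ stars, a clause is invalid with probability $(2e^{-1/2}+o_k(1))2^{-k}\ge1.2\cdot2^{-k}$. Given validity, any $y$ specified assigned variables are all unconstrained with probability at most $e^{-\lambda y/2}$. The conditional mean of $\omega_o^{n_o}$ is thus at most $(1+\omega_ok^{-5})^n$. Summing over assignments, w.h.p.
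$$W_1\le2^n\exp\big((\ln k-1.2\lambda)n/k\big)\le e^{-\Omega(n)}W_0.\qquad∎$$

This proves Theorem 2(b). The next proposition completes the proof of Theorem 1(b).

### 5.2 Traps at low density

**Proposition 12.** *Suppose that $\omega_o<1$, $\alpha\ge2^{k-(1-\varepsilon)\beta k/\ln k}$ and $\lambda\le k^{-3/4}$. Then w.h.p. $T_{\rm mix}\ge e^{\Omega(n)}$.*

*Proof.* Put $\xi=\varepsilon/100$. In this proof we take
$$d=\begin{cases}(1+\varepsilon/2)(\ln k)/\beta&\text{if }\lambda\le k^{-3},\\ k^{0.3}&\text{otherwise.}\end{cases}$$
Let $\gamma>0$ be a small constant depending on $\varepsilon$ and $\beta$, and let $z=\lceil\gamma n/k\rceil$.

Call a family of clauses *regular* if every variable occupies between $(1-2\xi)d$ and $(1+2\xi)d$ of its slots. There is an integer $t=(1\pm2\xi)dn/k$ such that $t$ uniform clauses are regular with probability $p_{\rm reg}=e^{-o_k(1)n}$. Indeed, $n$ independent Poisson variables of mean $d$ all lie in $(1\pm\xi)d$ with such a probability. Condition on a suitable value of their sum, and delete fewer than $k$ random slots to make it divisible by $k$.

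*Step 1: planting and resampling.* Say that $(I,x)$ *fits* a formula if $x\in\{0,1\}^n$ and $I$ indexes a regular family of $t$ clauses, all critical under $x$. Let $Z$ count the fitting pairs. For the random formula $\phi$,
$$\mathbb EZ=2^n\binom mt(k2^{-k})^tp_{\rm reg}.$$

Choose $(I_0,x_0)$ uniformly. Obtain $\phi^+$ from $\phi$ by replacing the clauses in $I_0$ with a uniform family that makes this pair fit. The law of $\phi^+$ has density $Z/\mathbb EZ$ with respect to that of $\phi$. Hence $Z(\phi^+)\ge\mathbb EZ/n$ w.h.p.

Now choose $(I,x)$ uniformly among the pairs that fit $\phi^+$. By Bayes' rule, $(\phi^+,I,x)$ has the same law as $(\phi^+,I_0,x_0)$. We claim that w.h.p.
$$|I\cap I_0|<\xi dz.\tag{8}$$

Consider fitting pairs with $|I\cap I_0|=h$ and with $x$ at distance $\delta n$ from $x_0$. A uniform clause that is critical under $x_0$ is critical under $x$ with probability at most
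$$p_\delta=\min\{1,\ k(1-\delta)^{k-2}\}.$$
Also $\binom m{t-h}\le\binom mt(2t/m)^h$. Put $B=2t/(\lambda n)\ge1$. The expected number of these pairs, divided by $\mathbb EZ$, is at most
$$e^{o_k(1)n}\,2^{-n}e^{H(\delta)n}(Bp_\delta)^h.\tag{9}$$

The choice of $d$ and the lower bound on $\alpha$ give $B^t\le2^{(1-\varepsilon/4)n}$ and $B=e^{o(k)}$. Choose $\delta_0\in(0,1/2)$ with $H(\delta_0)\le\varepsilon/10$.

If $\delta\le\delta_0$, then (9) is exponentially small because $h\le t$. If $\delta>\delta_0$ and $h\ge\xi dz$, then
$$(Bp_\delta)^h\le e^{-\delta_0kh/2}\le e^{-\delta_0\xi\gamma dn/2},$$
and (9) is again exponentially small. Summing over $h$ and $\delta$ proves (8).

Call the clauses of $\phi^+$ indexed by $I$ *planted*. By (8), $\phi$ contains all but $\xi dz$ of them. Every other clause of $\phi$ is a *background* clause. It is either a clause of $\phi^+$ outside $I$, or one of the original clauses at $I_0$. Each of these two families consists of at most $m$ independent uniform clauses, independent of $x$.

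*Step 2: typical properties.* The following hold w.h.p.

(i) *Every partial assignment within distance $z$ of $x$ makes at most $\xi dz$ background clauses critical.* There are $(O(k))^z$ such assignments. For each of them, the failure probability is at most $2(2e\lambda n/(\xi dz))^{\xi dz/2}$. We have $\lambda n/(dz)=O(k^{-0.05})$ and $d\to\infty$, so a union bound applies.

(ii) *At most $4dn/k^2$ background clauses are violated by $x$. For any set of at most $16dn/k^2$ variables, at most $32d^2n/k^2$ background clauses are critical under $x$ with their true variable in that set.* These follow from binomial tail bounds and a union bound over the sets, using $\lambda\le d/k$.

(iii) *The planted clauses have at least $t-\xi dz$ distinct true variables.* Given the planted degrees, the occurrences of variables are shuffled uniformly among the slots. Each true slot repeats an earlier true variable with conditional probability at most $3d/k=o_k(1)$.

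(iv) *Changing any $z$ coordinates of $x$ makes at least $(1-4\xi)dz$ planted clauses non-critical.* Fix the $z$ variables and expose the positions of their occurrences one at a time. Call an occurrence *wasted* if it lands in a true slot, or in a clause that has already been hit. This has conditional probability at most $3\gamma$.

So more than $\xi dz$ occurrences are wasted with probability at most $2^{2dz}(3\gamma)^{\xi dz}$. Since $d\ge(\ln k)/\beta$, this beats the $(ek/\gamma)^z$ choices of variables when $\gamma$ is small. On the complementary event, at least $(1-4\xi)dz$ planted clauses have a changed false slot and an unchanged true slot.

*Step 3: a valid assignment near $x$.* Let $C$ be the set of true variables of the clauses of $\phi$ that are critical under $x$. By (i), $|C|\le2dn/k$. By Lemma 4(a), at most $4dn/k^2$ clauses lie inside $C$.

First star two variables in each clause that is violated or lies inside $C$. By (ii), this uses at most $16dn/k^2$ stars.

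A clause that is now invalid was critical under $x$, has had its true variable starred, and has a variable outside $C$. Star one such variable in each of these clauses. Stars outside $C$ invalidate no clause, so the result $y_0$ is valid.

By regularity and (ii), $y_0$ has $O(d^2n/k^2)=o_k(1)z$ stars. Each star lies in at most $2d$ planted clauses. With (8) and (iii), this gives
$$n_c(y_0)\ge t-3\xi dz.$$

*Step 4: the bottleneck.* Let $A$ be the set of valid assignments within distance $z$ of $x$. It contains $y_0$. Every $y\in\partial A$ is at distance exactly $z$, so (i) and (iv) give
$$n_c(y)\le t-(1-5\xi)dz.$$

Since $W=\omega_o^n(\omega_*/\omega_o)^{n_*}e^{\beta n_c}$, we obtain
$$\frac{W(\partial A)}{W(y_0)}\le\Big(O(k)\,e^{-(1-8\xi)\beta d}\Big)^z=e^{-\Omega(n)}.$$
The last step uses $(1-8\xi)(1+\varepsilon/2)>1$.

Finally, $W(y_0)\le\omega_o^ne^{o_k(1)n}\le W(A^c)$, by (i) and Lemma 10. This proves (2). ∎

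## 6 Conclusion

For large $k$, partial assignments support rapid mixing from every state at densities of order $2^k/k$, provided that unconstrained variables are not penalized. The weights $\omega_o+\omega_*=1$, which recover survey propagation, necessarily impose such a penalty. They make the sampler exponentially slow at much lower densities, while its state space is still connected.

Several questions remain.

- For $\omega_o\ge1$, Theorem 2 leaves a gap of order $\ln k$ between its two density bounds.
- Our proofs require fixed positive weights and large $k$. They do not cover the uniform distribution over solutions, or the case $k=3$.
- Our lower bounds concern the worst initial state. They do not rule out algorithms that start the sampler well or combine it with decimation.

## Appendix A: Proofs for random formulas

Throughout, $D$ is rounded to an integer.

### A.1 Proof of Lemma 4

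(a) Expose the slots of $t$ given clauses in order. Each repeats an earlier variable with probability at most $kt/n$. The expected numbers of sets of $t$ clauses with at least $\eta kt$ repetitions, and with at least $2t$ repetitions, are therefore at most
$$\big[ek4^k(kt/n)^{\eta k-1}\big]^t\qquad\text{and}\qquad\big[O(k^42^k)\,t/n\big]^t,$$
respectively. Both sum to $o(1)$ over the stated ranges of $t$.

(b) The degrees are asymptotically Poisson with mean at most $k2^k$. So w.h.p. the maximum degree is $o(\ln n)$, and the number $b$ of clauses containing a hub is at most $8^{-k}n$.

Suppose that $b>0$ and that the construction of $S$ adds $b$ further clauses. These $2b$ clauses would contain at most $2kb-\sqrt k\,b$ variables, contrary to (a). Hence $|S|\le2kb\le n/k$.

A given tree on $N$ given clauses consists of adjacencies with probability at most $(k^2/n)^{N-1}$. By Cayley's formula, the expected number of connected sets of $N$ clauses is at most $n(ek^22^k)^N$. Markov's inequality gives the last assertion.

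(c) Fix $N$ and $|T|$. In the Prüfer sequence of an admissible spanning tree, at least $N-|T|-4N/\sqrt k$ entries belong to a set of at most $2N/D$ vertices. There are at most $2^N$ choices each for $T$, for that set, and for the positions of those entries.

The expected contribution of sets of size $N$ to the sum is therefore at most
$$\frac{m^N}{N!}\,8^NN^{N-2}\Big(\frac{k^2}n\Big)^{N-1}\Big(\frac2D\Big)^{N-4N/\sqrt k}\ \le\ n\,2^{-k^{2/3}N/2}.$$
The sum of these bounds over $N\ge\ell$ is at most $n^{-4}$. Apply Markov's inequality. ∎

### A.2 Proof of Lemma 5

(a) Fix a partial assignment. A given clause constrains a given variable with probability at most $k2^{-k}/n$, and it constrains at most one variable. By negative association, $y$ given variables are all constrained with probability at most $(1-e^{-\lambda}+o(1))^y$.

The expected number of counterexamples is thus at most
$$2^ne^{2H(\sigma)n}\big(1-e^{-\lambda}+o(1)\big)^{(1-2\sigma)n}.$$
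Since $\lambda\le(1-\varepsilon)\ln2$, this is exponentially small when $\sigma$ is small.

(b) Fix $\Lambda$ with $|\Lambda|=y=\delta n$. A clause has at least $k-2\sqrt k$ literals in $\Lambda$ with probability $p\le k^{2\sqrt k}(\delta/2)^{k-2\sqrt k}$.

More than $dy/k$ clauses have this property with probability at most $(e\alpha kp/(d\delta))^{dy/k}$. The expected number of offending sets of size $y$ is therefore at most $e^{y\psi(\delta)}$, where
$$\psi(\delta)=\frac{H(\delta)}\delta+\ln2+\frac dk\ln\frac\alpha{2^k}-\frac d2\ln\frac1\delta+o_k(1).$$

We have $H(\delta)/\delta\le\varepsilon/10+O(1)\ln(1/\delta)$. In case A, the second and third terms sum to at most $-(\varepsilon\ln2)/3$. In case B, the third term is negative, and $d\ln(1/\delta)\to\infty$ uniformly over $\delta\le1-s\sigma/5$.

In both cases, $\psi(\delta)\le-\varepsilon/10-\ln(1/\delta)$. Finally,
$$\sum_{y=1}^n\big(e^{-\varepsilon/10}\,y/n\big)^y=o(1).\qquad∎$$
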